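# The Price of Asynchronous Transmission over Half-Rate-Feasible Gaussian Interference Channels with Stochastic Data Arrival

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a real, symbol-synchronous $K$-user Gaussian interference channel with fixed gains and power $P$. Data arrive according to independent Bernoulli processes, and each transmitter sends a codeword as soon as it has enough bits, without reference to a common clock. We determine how much symmetric capacity this costs at high power, over all codebooks, for every half-rate-feasible topology. With synchronization these networks have symmetric capacity $\frac14\log P+O(1)$. The topology determines an integer $r\ge0$. If $r=0$, the loss due to asynchrony is bounded. If $r\geq1$, it is $\Theta((\log P)^{r/(r+1)})$ for almost all values of the nonzero cross gains. In particular, a fixed six-user network loses $\Theta(\sqrt{\log P})$ bits per channel use. For arbitrary gains, the loss is bounded if and only if the alignment classes with a transcendental cycle ratio induce a bipartite conflict graph. If the transmitters know the cross gains only to within intervals, and the classes with two or more users contain an odd cycle of conflicts, then asynchrony also reduces the degrees of freedom.

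## I. Introduction

### A. Summary of prior art

Moshksar [1] studied a two-user Gaussian interference channel (GIC) with Bernoulli arrivals and immediate transmission. Immediate transmission has smaller delay than the slotted scheme in [2, Ch. 24], but the users lose their common frame. The regions obtained in [1] are non-convex because time sharing is unavailable. They are inner bounds for Gaussian codebooks, and they leave open how much capacity is lost when all codes are allowed.

For memoryless multiple access channels, small offsets cost nothing [3], and arbitrary offsets remove only the convex hull operation [4]. Verdú [5] showed that frame asynchrony in channels with memory amounts to a restriction to stationary inputs. For interference channels, a multi-letter formula is given in [6]. The two-user asynchronous GIC is within a constant or doubly logarithmic gap of the synchronous one, outside a small set of gains [7]. Known symbol offsets are compatible with $K/2$ degrees of freedom [8]. Since frequency division can replace time division, one might expect the loss to be small in every Gaussian network. We know of no earlier converse giving an unbounded loss for a fixed GIC.

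Two kinds of interference alignment are relevant. Jafar [9] characterized the topologies in which alignment in a vector space gives every user half of its interference-free degrees of freedom. Alignment in signal levels [10], [11] uses the arithmetic of the gains and needs no frame. A bipartiteness condition related to ours appears in [12], for linear schemes over synchronous time-varying channels. Subspace constraints on arbitrary inputs are derived in [13] for specially designed synchronous channels at low power.

Our exponents have a counterpart in additive combinatorics. For transcendental $\xi$, the least value of $|A+\xi A|/|A|$ over real sets of a given size is $\exp\Theta(\sqrt{\log|A|})$ [14], [15]. That result concerns exact sums of scalars, whereas a converse must handle noisy sums in arbitrary dimension.

### B. Contributions

For half-rate-feasible topologies, Theorem 1 gives the exact order of the loss for almost all gains. Theorem 2 decides whether the loss is bounded for every choice of gains. Theorem 3 gives a condition under which gain uncertainty turns it into a loss of degrees of freedom.

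The converse has three steps.

1. A nearly optimal signal must align with dilates of itself by certain ratios of gains. It then aligns with its dilates by integer polynomials in these ratios, some of which are very small.
2. A shift-invariant signal with this property is hidden by stationary Gaussian noise of nearly the same entropy.
3. Stationary Gaussian signals share the channel only through their spectra, and half-bands cannot be assigned consistently around an odd cycle of conflicts.

The first step is a dimension-free bound on sums of dilates in the spirit of [16]. It adapts Raghavan's minimization argument [18], which builds on the fibring inequality of [17]. The second step is the main new ingredient. It includes an analogue of Hochman's inverse theorem [20], proved with a Hermite expansion as in Brown's proof of the central limit theorem [21].

### C. Notation

Logarithms are natural and $L:=\frac12\log P$, where $P$ is large. Implied constants may depend on $K$ and the gains, but never on $P$, the dimension or the code. Random vectors have finite second moments, and $Z$ is a standard Gaussian vector independent of the signals.

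For random vectors in $\mathbb R^N$, define
$$\phi(U):=\tfrac1N I(U;U+Z),\qquad \iota(U|W):=\phi(U+W)-\phi(W)=\tfrac1N I(U;U+W+Z).$$
The arguments of $\iota$ are always taken independent, so $\iota$ depends only on their two laws. For independent summands,
$$\iota(U|W+V)\le\iota(U|W),\quad \iota(U+V|W)\le\iota(U|W)+\iota(V|W),\quad \iota(U|W)\le\iota(U|V)+\iota(V|W).\tag{1}$$
The first inequality is data processing. The others follow from $\iota(U|W)\le\iota(U+V|W)=\iota(U|V+W)+\iota(V|W)$; see also [19]. Moreover, $\phi(sU)\le\phi(U)+\log^+|s|$. Hence multiplying all signals by a fixed nonzero constant changes $\phi$ and $\iota$ by $O(1)$.

## II. System Model

### A. Signalling and channel model

Receiver $i$ (Rx $i$) observes
$$y_{i,t}=\sum_{j=1}^K h_{ij}x_{j,t}+z_{i,t}.$$
The gains are real and fixed, $h_{ii}\ne0$, and the noise is white Gaussian with unit variance. Let $\mathcal N_i:=\{j\ne i:h_{ij}\neq0\}$, and assume that some $\mathcal N_i$ is nonempty. For independent inputs $X_1,\dots,X_K\in\mathbb R^N$, put
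$$W_i:=\sum_{j\in\mathcal N_i}h_{ij}X_j,\qquad R_i:=\iota(h_{ii}X_i|W_i).$$

### B. Data arrival

In each slot, transmitter $i$ (Tx $i$) receives a packet of $k_i$ uniform bits with probability $q_i\in(0,1)$, independently across slots and users. Its arrival rate is $\lambda_i:=k_iq_i\log2$.

Whenever $m_i$ packets have accumulated, Tx $i$ begins a codeword of length $n_i$ in the next slot, which we call an *epoch*. The codeword depends only on the bits, and not on the index of the slot. An unfinished codeword is cut short by a new epoch. The transmitter is silent between codewords.

The number of buffered packets is an irreducible aperiodic Markov chain. We work in its steady state, which does not depend on the activation times. The signal, epochs and messages of each user are then jointly stationary. The power constraint is $\mathbb E x_{i,t}^2\le P$.

To decode a codeword, Rx $i$ may use its output and the epochs of all users within $w$ slots of that codeword's epoch. The window $w$ is finite but arbitrary. Knowledge of the epochs follows [1], where they are learned from preambles.

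A rate tuple is *achievable* if, for some arrival parameters with these rates and for every $\epsilon>0$, there is a scheme with all $m_i\ge1/\epsilon$ and error probability at most $\epsilon$ per codeword. Let $C_{\rm asynch}(P)$ be the supremum of achievable common rates. Let $C_{\rm synch}(P)$ be the ordinary symmetric capacity with a common frame.

### C. Alignment classes and the synchronous benchmark

Form the bipartite graph joining Tx $j$ to Rx $i$ whenever $j\in\mathcal N_i$. The transmitters in a connected component form an *alignment class*. Following [9], the topology is *half-rate-feasible* if Tx $i$ and Rx $i$ lie in different components for every $i$. We assume this throughout.

The *conflict graph* has the classes as vertices. It joins $a$ and $b$ if $i\in a$ and $\emptyset\neq\mathcal N_i\subseteq b$ for some $i$.

Fix a spanning tree in each component. Choose nonzero numbers $u_j,v_i$ such that
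$$h_{ij}u_j=v_i\xi_{ij}\quad(j\in\mathcal N_i),\qquad \xi_{ij}=1\text{ on tree edges}.\tag{2}$$
The component of class $a$ has $r_a$ edges outside its tree. Their values $\xi_{ij}$ are the *cycle ratios* of $a$. Each is an alternating product of gains around a cycle. The class is *transcendental* if some cycle ratio is transcendental, and *algebraic* otherwise.

**Proposition 1.** $C_{\rm synch}(P)=L/2+O(1)$.

*Proof.* As in [9], assign pairwise non-parallel directions in $\mathbb R^2$ to the classes. In each pair of slots, a user sends one symbol along the direction of its class. Each receiver projects out the direction of its interferers and obtains the rate $L/2-O(1)$.

Conversely, independent inputs with $\mathbb E\|X_j\|^2\le NP$ satisfy $\phi(h_{ii}X_i+W_i)\le L+O(1)$. Therefore
$$R_j-O(1)\le\phi(h_{ij}X_j)\le\phi(W_i)\le L-R_i+O(1),\qquad j\in\mathcal N_i.\tag{3}$$
Fano's inequality completes the proof. ∎

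## III. The price of asynchrony

Define $\Delta(P):=C_{\rm synch}(P)-C_{\rm asynch}(P)$. Let $r$ be the largest positive integer such that the classes with $r_a\ge r$ contain an odd cycle of the conflict graph. Put $r=0$ if there is no such integer.

**Theorem 1.** Fix a half-rate-feasible topology. If $r=0$, then $\Delta(P)=O(1)$. If $r\ge1$, then for almost every choice of the nonzero cross gains and every choice of nonzero direct gains,
$$C_{\rm asynch}(P)=\tfrac14\log P-\Theta\big((\log P)^{r/(r+1)}\big).$$

**Theorem 2.** Fix a half-rate-feasible topology and any gains on it. If the transcendental classes induce a bipartite subgraph of the conflict graph, then $\Delta(P)=O(1)$. Otherwise $\Delta(P)\to\infty$ as $P\to\infty$.

**Theorem 3.** Fix a half-rate-feasible topology in which the classes with at least two users contain an odd cycle. Suppose that the same codebooks must work when each nonzero cross gain ranges over a compact interval of positive length not containing zero. The receivers know the gains. Then there is $\delta>0$ such that the asynchronous symmetric capacity is at most $(\frac14-\delta)\log P$ for large $P$.

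The scheme of Proposition 1 does not use the cross gains, so it still achieves $\frac14\log P-O(1)$ in the setting of Theorem 3.

**Example.** Arrange three clusters of $m\ge2$ users in a ring. Each receiver hears its own transmitter and all transmitters of the preceding cluster. The classes are the clusters, the conflict graph is a triangle, and $r=(m-1)^2$. Thus the exponent in Theorem 1 can be arbitrarily close to one.

For $m=2$ there are six users, and the loss is $\Theta(\sqrt{\log P})$ for almost all gains. The cycle ratios may be taken as
$$\frac{h_{31}h_{42}}{h_{32}h_{41}},\qquad\frac{h_{53}h_{64}}{h_{54}h_{63}},\qquad\frac{h_{15}h_{26}}{h_{16}h_{25}}.$$
The loss is bounded if and only if at least one of them is algebraic.

In these rings the same conclusions hold for the sum capacity. By (3) and Proposition 2 below, $\lambda_i+\lambda_j\le L+O(1)$ for users in different clusters. If the sum rate is at least $KL/2-D$ with $D\ge1$, all these inequalities are tight to within $O(D)$. Solving around a triangle gives $\lambda_i\ge L/2-O(D)$ for every $i$, and the converse below applies.

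**Remark.** If the transmitters agree on the parity of the slot index, they can wait at most one slot and use the scheme of Proposition 1. One bit of common timing can therefore be worth an unbounded number of bits per channel use.

**Remark.** The proofs also apply to the classical totally asynchronous model, in which codewords are sent back to back with independent uniform offsets known to the receivers. The arrival model enters only in Appendices A and E, which use only stationarity and long, nearly contiguous bursts.

Let $\mathcal P_\ell$ be the set of nonzero integer polynomials with degree at most $\ell$ in each variable and coefficients of modulus at most $2^\ell$. Theorem 1 uses the following form of a theorem of Nesterenko [24] ($r=1$) and Mikhailov [25] (all $r$). For almost every $\xi\in\mathbb R^r$, there is $c_0>0$ such that
$$|p(\xi)|\ge\exp(-c_0\ell^{r+1})\qquad\text{for all }\ell\ge1,\ p\in\mathcal P_\ell.\tag{4}$$
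With the tree gains fixed, the cycle ratios are nonzero multiples of distinct gains. Hence, for almost all gains, every subfamily of cycle ratios satisfies (4) with its own number of variables. We call such gains *generic*.

## IV. Converse results

### A. Reduction to cyclic inputs

A random vector in $\mathbb R^N$ is *cyclic* if its law is invariant under cyclic shifts of the coordinates.

**Proposition 2.** If $(\lambda_i)$ is achievable, there are $N$ and independent cyclic $X_1,\dots,X_K$ with $\mathbb E\|X_j\|^2\le NP$ and $R_i\ge\lambda_i-1$. In the setting of Theorem 3, the same vectors serve any prescribed finite set of gain matrices.

*Proof.* See Appendix A. ∎

Fix such vectors and put $D:=1+(L/2-\min_i\lambda_i)^+$. By (3),
$$\phi(X_j)=L/2+O(D),\qquad\phi(W_i)=L/2+O(D),\qquad j\in\mathcal N_i.\tag{5}$$
For distinct $j,j'\in\mathcal N_i$, we have $\iota(h_{ij}X_j|h_{ij'}X_{j'})\le\phi(W_i)-\phi(h_{ij'}X_{j'})=O(D)$. By (2), this reads
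$$\iota\big(\xi_{ij}X_j/u_j\,\big|\,\xi_{ij'}X_{j'}/u_{j'}\big)=O(D).\tag{6}$$

Define the *cost of dilation* by
$$c_X(s):=\iota(sX|X).$$
For a class $a$ with at least two users, fix one member $j_a$ and put $X_a:=X_{j_a}/u_{j_a}$. Apply (6) and the triangle inequality in (1) along the spanning tree. This gives
$$\iota(X_j/u_j|X_a)+\iota(X_a|X_j/u_j)=O(D),\qquad j\in a.\tag{7}$$
For $j=j_a$, walk to another member and back. The receiver of a non-tree edge also meets a tree edge, so one more application of (6) yields
$$c_{X_a}(1)=O(D),\qquad c_{X_a}(\xi)=O(D)\quad\text{for every cycle ratio $\xi$ of $a$}.\tag{8}$$

### B. Polynomial dilations

**Proposition 3.** Let $\xi_1,\dots,\xi_r\ne0$ and $D\ge1$. If $c_X(1),c_X(\xi_1),\dots,c_X(\xi_r)\le D$, then
$$c_X(p(\xi))\le C\ell D\qquad\text{for all }\ell\ge1,\ p\in\mathcal P_\ell.$$
The constant $C$ depends only on $r$ and an upper bound on the $|\xi_l|$.

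*Proof.* See Appendix B. ∎

There are at least $2^{\ell^{r+1}}$ polynomials of degree at most $\ell$ in each variable with coefficients in $\{0,\dots,2^\ell-1\}$. Their values at $\xi$ lie in an interval of length $e^{O(\ell)}$. If the $\xi_l$ are algebraically independent, the pigeonhole principle gives, for all large $\ell$, a polynomial $p_\ell\in\mathcal P_\ell$ with
$$\tfrac12\ell^{r+1}\le y_\ell:=-\log|p_\ell(\xi)|<\infty.\tag{9}$$
Thus a dilation by $e^{-y_\ell}$, up to sign, costs only $O(\ell D)$.

### C. Approximation by stationary Gaussian signals

A *profile* is a function $\sigma:\mathbb Z_N\to[0,\infty)$ with $\sigma(f)=\sigma(-f)$. Angle brackets denote averages over $f$. Let $T_\sigma$ be the real symmetric circulant matrix with eigenvalues $e^{-\sigma(f)}$. Let $G_\sigma$ be centred Gaussian with covariance $T_\sigma^{-2}-I$. Then $\phi(G_\sigma)=\langle\sigma\rangle$ and $\iota(X|G_\sigma)=\phi(T_\sigma X)$.

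If $X$ is cyclic, the matrix $\mathbb E\operatorname{Cov}(Z\mid T_\sigma X+Z)$ is symmetric and circulant. Denote its eigenvalues by $A_f(\sigma)\in[0,1]$. Informally, $A_f(\sigma)$ is close to one when $X$ cannot be resolved from the noise at frequency $f$. For $y\ge0$, define
$$M_X(y):=\sup_\sigma\int_0^\infty\big\langle(1-A(\sigma+v))\,A(\sigma+v+y)\big\rangle\,dv,\qquad M_X^*:=\sup_{0\le y\le L}M_X(y).$$
This measures how often $X$ is resolved at one noise level but unresolved at a higher one, as happens for a discrete constellation.

**Proposition 4.** For cyclic $X$, the function $M_X$ is subadditive. Moreover,
$$M_X(y)\le45(1+y)c_X(1),\qquad M_X(-\log|s|)\le6c_X(1)+c_X(s)\quad(0<|s|<1).$$

*Proof.* See Appendix C. ∎

**Proposition 5.** Let $X$ be cyclic with $\mathbb E\|X\|^2\le NP$, and let $0<\epsilon<1$. There is a profile $\sigma\le L$ such that
$$\langle\sigma\rangle\le\frac{\phi(X)}{1-\epsilon}+\epsilon L,\qquad\iota(X|G_\sigma)\le\frac{M_X^*}{\epsilon^2}+\log2.$$

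*Proof.* See Appendix D. ∎

### D. Odd cycles

**Proposition 6.** Suppose that classes $a_1,\dots,a_\nu$, each with at least two users, form an odd cycle. Put $M^*:=\max_lM^*_{X_{a_l}}$. Then $L=O(D+M^*)$.

*Proof.* Apply Proposition 5 to each $X_a$ on the cycle, with $\epsilon=1/(8\nu)$. Write $G_a:=G_{\sigma_a}$. By (5),
$$\langle\sigma_a\rangle\le L/2+2\epsilon L+O(D).\tag{10}$$
For $j\in a$ and fixed $s\ne0$, pass from $sX_j$ to $su_jX_a$, then to $su_jG_a$, and then to $G_a$. The three steps cost $O(D)$, $O(M^*+1)$ and $O(1)$. Hence (1) gives $\iota(sX_j|G_a)=O(D+M^*)$.

Consider an edge of the cycle, with $i\in a$ and $\emptyset\ne\mathcal N_i\subseteq b$. By (5) and (1),
$$\begin{aligned}L-O(D)&\le R_i+\phi(W_i)=\phi(h_{ii}X_i+W_i)\\&\le\phi(G_a+G_b)+\iota(h_{ii}X_i|G_a)+\sum_{j\in\mathcal N_i}\iota(h_{ij}X_j|G_b)\\&\le\langle\max(\sigma_a,\sigma_b)\rangle+O(D+M^*).\end{aligned}\tag{11}$$

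A set of $n$ vertices of the odd cycle meets at most $\min(2n,\nu)\le n+(\nu-1)/2$ edges. Apply this to $\{a:\sigma_a(f)>v\}$ and integrate over $0\le v\le L$. We obtain
$$\sum_{\text{edges }ab}\max(\sigma_a,\sigma_b)\le\sum_a\sigma_a+\frac{\nu-1}2L.$$
Summing (11) and using (10) gives $\nu L\le\nu L-L/4+O(D+M^*)$. ∎

*Converse for Theorem 1.* Take an odd cycle of classes with $r_a\ge r$, and choose $r$ cycle ratios in each. For generic gains, (4) and (9) give $y_\ell=\Theta(\ell^{r+1})$. Hence there is $c>0$ such that every large $y$ admits an $\ell$ with $cy\le y_\ell\le y$. By (8) and Propositions 3 and 4,
$$M_{X_a}(y)\le O(Dy^{1/(r+1)})+M_{X_a}(y-y_\ell).$$
The remainders decrease geometrically, and a bounded remainder costs $O(D)$. Therefore $M^*=O(DL^{1/(r+1)})$. Proposition 6 gives $D=\Omega(L^{r/(r+1)})$. ∎

*Converse for Theorem 2.* Take an odd cycle of transcendental classes, and one transcendental ratio in each. Fix a large $\ell$. Divide $y\le L$ by $y_\ell\ge\ell^2/2$ with remainder. Propositions 3 and 4 give
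$$M_{X_a}^*\le CD\,(L/\ell+y_\ell),$$
with $C$ independent of $\ell$. Proposition 6 implies $D\ge c\ell$ for all sufficiently large $P$, where $c>0$ is independent of $\ell$. Since $\ell$ is arbitrary, $\Delta(P)\to\infty$. ∎

*Proof of Theorem 3.* Fix nominal gains in the interiors of the intervals. For a class $a$ on the cycle, let $j=j_a$ and choose $i$ and $j'\ne j$ with $j,j'\in\mathcal N_i$. Include in Proposition 2 the nominal matrix and those obtained by multiplying $h_{ij}$ by $\xi=1+e^{-y}$, for integers $y_0\le y\le L$. Here $y_0$ is a constant.

The estimates (5) are uniform over these matrices. Passing from $\xi h_{ij}X_j$ through $h_{ij'}X_{j'}$ to $h_{ij}X_j$ gives $c_{X_a}(\xi)=O(D)$. Proposition 3 with $p(\xi)=\xi-1$ gives $c_{X_a}(e^{-y})=O(D)$. By Proposition 4, $M^*=O(D)$. Proposition 6 now gives $D=\Omega(L)$. ∎

## V. Coding strategy and achievability results

For stationary processes, $\phi$, $\iota$ and $R_i$ denote limits over long windows. A process is *finitely dependent* if its past and future are independent across any gap of some fixed length.

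**Proposition 7.** Let $X_1,\dots,X_K$ be independent, stationary, finitely dependent processes with second moments at most $P/(2K)$. Every positive common rate below $\min_iR_i$ is achievable.

*Proof.* See Appendix E. ∎

For Theorem 1, call the classes with $r_a>r$ *spectral*, and put $g:=L^{r/(r+1)}$. For the bipartite case of Theorem 2, call the transcendental classes spectral, and put $g:=1$. In both cases the spectral classes can be properly coloured with two colours. Call the other classes *discrete*. They use constellations of the kind introduced in [10], [11].

**Proposition 8.** Let $a$ be an algebraic class, or a class with generic gains and $L^{r_a/(r_a+1)}\le g$. There are an integer $J$, independent of $P$, and a real random variable $B$, uniform on $e^H$ points, with the following properties. Subscripts and primes denote independent copies.

1. $|B|\le e^{O(g)}$ and $JH=L/2+O(g)$.
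2. If $\mathcal N_i\subseteq a$, then $\sum_{j\in\mathcal N_i}\xi_{ij}B_j$ takes at most $e^{H+O(g)}$ values.
3. For $\Lambda:=\max_{l\le J}|B_l-B'_l|$, we have $\mathbb E[\Lambda^{-1};\Lambda>0]=O(1)$.

*Proof.* See Appendix F. ∎

*Achievability for Theorems 1 and 2.* Choose nonnegative even trigonometric polynomials $S_1,S_2$ with
$$S_1+S_2=\frac P{2K},\qquad\int_{-1/2}^{1/2}\tfrac12\log(1+S_l(f))\,df=L/2+O(1).$$
High-order Fejér means of two complementary half-band spectra have these properties. Users in spectral classes of colour $l$ use Gaussian processes with spectrum $S_l$. These processes are finitely dependent.

A user $j$ in a discrete class $a$ uses i.i.d. symbols
$$X_j=\theta u_j\sum_{l=1}^J\rho_{a,l}B_{j,l},\qquad\theta:=e^{L-Cg},$$
where $\rho_{a,l}\in[1,2]$ and $C$ is large enough for the power bound in Proposition 7. By (2) and Proposition 8 for discrete interferers, and by the choice of $S_l$ for spectral ones,
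$$\phi(W_i)\le L/2+O(g).\tag{12}$$

We choose the $\rho_{a,l}$ by the standard averaging argument for projections. Take them independent and uniform. Let $X_j'$ be a copy of $X_j$ with the same $\rho$'s. On $\{\Lambda>0\}$, integrate over the $\rho_{a,l}$ whose index attains $\Lambda$. For fixed $h\neq0$, all $x$ and all $s>0$, this gives
$$\mathbb E\exp\Big(-\frac{(x+h(X_j-X_j'))^2}{4s^2}\Big)\le O(s/\theta)+e^{-JH}e^{-x^2/(4s^2)}.\tag{13}$$
Differential entropy is at least Rényi entropy of order two, so every scalar $U$ with independent copy $U'$ satisfies
$$\phi(U)\ge-\log\mathbb E\,e^{-(U-U')^2/4}-1.$$

Use (13) once with $s=e^{L/2}$ and $x=0$. For two different discrete classes, use it twice with $s=1$. By Markov's inequality, one deterministic choice of the $\rho$'s then gives
$$\phi(e^{-L/2}X_j)\ge L/2-O(g)\tag{14}$$
for all discrete users, and
$$\phi(h_{ii}X_i+h_{ij}X_j)\ge L-O(g)\tag{15}$$
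whenever $j\in\mathcal N_i$ and both users are discrete.

If both users are spectral, they have different colours, and (15) follows from $S_1+S_2=P/(2K)$.

In the mixed case, write the two summands as an i.i.d. process $U$ and a Gaussian process $G$. Given the past inputs and outputs, one can subtract the prediction of $G_t+Z_t$ from the current output. The chain rule and the Kolmogorov–Szegő formula give $\iota(U|G)\ge\phi(U/s)$, where $\log s=\phi(G)=L/2+O(1)$. Thus (14) gives (15) in this case too.

By (12) and (15), $R_i\ge L/2-O(g)$ whenever $\mathcal N_i\neq\emptyset$. If $\mathcal N_i=\emptyset$, the same bound follows from (14) or the choice of $S_l$. Proposition 7 completes the proof. The upper bound $C_{\rm asynch}\le L/2+O(1)$ follows from (3) and Proposition 2. ∎

## VI. Conclusion

In a half-rate-feasible network, asynchronous transmitters can align in frequency bands or in signal levels. Bands cost a bounded rate, but the classes that use them must form a bipartite graph. Levels cost a rate determined by the arithmetic of the cycle ratios. For almost all gains, the best division of the classes between these two methods attains the optimal order of loss among all codes. The loss can be unbounded with six users. Whether three, four or five users suffice is left open, as is the loss for other topologies.

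## Appendix A; Proof of Proposition 2

Take a scheme with error at most $\epsilon$ and all $m_j\ge1/\epsilon$. Restrict each user's signal, epochs and messages to the slots $1,\dots,N$. Rotate them cyclically by a uniform amount, independently across users. The resulting signals $X_j$ are independent and cyclic, and they satisfy the power bound.

Let $Q$ list the rotations and the rotated epoch indicators. Then
$$H(Q)\le K\log N+N\sum_jH_b(q_j/m_j),$$
where $H_b$ is the binary entropy function. Put $Y_i:=h_{ii}X_i+W_i+Z$.

Each user has one seam, where its slots $N$ and $1$ meet. For at least $N-2Kw$ positions $t$, the arc $[t-w,t+w]$ contains no seam. By stationarity and independence, the signals, epochs and messages on that arc have the same joint law as in the original system. A message with epoch $t$ can therefore be decoded from $(Y_i,Q)$ with error probability at most $\epsilon$.

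Given $Q$, the messages are independent and uniform. Each position is an epoch of user $i$ with probability $q_i/m_i$. Fano's inequality gives
$$NR_i+H(Q)\ge I(X_i;Y_i|Q)\ge(N-2Kw)\frac{q_i}{m_i}\big((1-\epsilon)k_im_i-1\big)\log2.$$
Take $\epsilon$ small and then $N$ large. The vectors depend only on the transmitters, which proves the last assertion. ∎

## Appendix B; Proof of Proposition 3

In this appendix all entropies and informations are divided by $N$, and primes denote independent copies. Put $V:=X+Z$ and $\hat c(s):=h(V'+sV)-h(V)$. Then
$$c_X(s)\le\hat c(s)\le c_X(s)+\tfrac12\log(1+s^2).$$
Also $\hat c(-1)\le2\hat c(1)$, because
$$h(V-V')+h(V'')\le h(V-V',V'+V'')=h(V+V'',V'+V'')\le2h(V+V'').$$
Set $\xi_0:=-1$ and $D_0:=1+\sum_{l=0}^r\hat c(\xi_l)=O(D)$.

**Step 1: choice of side information.** For a random vector $Q$ jointly distributed with $V$, with $I(V;Q)<\infty$, define
$$d(V|Q):=\sum_{l=0}^r\big[h(V+\xi_lV'|Q,Q')-h(V|Q)\big].$$
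Every summand is nonnegative. Let $n_0:=2^{(3r+4)\ell}$. Choose $Q$ to minimize $d(V|Q)+I(V;Q)/\ell$ to within $D_0/n_0$. Comparison with constant $Q$ gives
$$d(V|Q)\le2D_0,\qquad I(V;Q)\le2\ell D_0.$$

**Step 2: slow growth of sums.** Let $(V_i,Q_i)$ be independent copies of $(V,Q)$, and let $\mathbf Q$ list the $Q_i$. Consider $S=\sum_{i=1}^n\mu_iV_i$ with $\mu_1=1$ and $n\le n_0$. Denote its partial sums by $S_i$, and put $\gamma(S):=h(S|\mathbf Q)-h(V|Q)$.

The map $(S_{i-1},V_i)\mapsto(S_i,V_i)$ has determinant one. Hence
$$h(S_{i-1}|\mathbf Q)+h(V|Q)=h(S_i|\mathbf Q)+h(V_i|S_i,\mathbf Q).\tag{16}$$
Apply the same identity to the pair $(S_{i-1}+\xi_lS_{i-1}',\,V_i+\xi_lV_i')$. In its last term, conditioning on $(S_i,S_i')$ instead of $S_i+\xi_lS_i'$ can only reduce the entropy. Subtract (16) and sum over $l$ to obtain the fibring inequality
$$d(S_{i-1}|\mathbf Q)+d(V|Q)\ge d(S_i|\mathbf Q)+d(V_i|S_i,\mathbf Q).$$

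By (16), $I(V_i;S_i,\mathbf Q)=I(V;Q)+\gamma(S_i)-\gamma(S_{i-1})$. Thus $(S_i,\mathbf Q)$ is a competitor in Step 1, and
$$d(S_i|\mathbf Q)-d(S_{i-1}|\mathbf Q)\le\frac{\gamma(S_i)-\gamma(S_{i-1})}\ell+\frac{D_0}{n_0}.$$
Summing gives $d(S|\mathbf Q)\le3D_0+\gamma(S)/\ell$. Consequently,
$$\gamma(S+\xi_lS')\le(1+1/\ell)\gamma(S)+3D_0.\tag{17}$$

Start from $S=V_1$. Apply the operation $S\mapsto S+\xi_lS'$ exactly $\ell$ times for each $l=1,\dots,r$, and $2(r+1)\ell+2$ times for $l=0$. There are at most $(3r+4)\ell$ operations. By (17), the final sum satisfies
$$\gamma(S)\le3e^{3r+4}\ell D_0.$$
Every signed monomial of degree at most $\ell$ in each variable occurs at least $2^{2(r+1)\ell+1}$ times among its coefficients.

**Step 3: hiding the dilate.** Write $p(\xi)=\sum_{j=1}^J\beta_j$ as a sum of signed monomials, with repetitions. Here $J\le2^\ell(\ell+1)^r\le2^{(r+1)\ell}$. For each $j$, reserve $J$ terms of $S$ with coefficient $\beta_j$, using disjoint groups. Let $U_j$ be the sum of the $V_i$ in group $j$.

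Take a fresh copy $(V,Q)$. The vector $S+p(\xi)V$ equals $\sum_j\beta_j(V+U_j)$ plus the unreserved terms. The vectors $V+U_j$ are independent given $(V,Q,\mathbf Q)$. Therefore
$$I(V;S+p(\xi)V\mid Q,\mathbf Q)\le\sum_jI(V;V+U_j\mid Q,\mathbf Q)=J\big(\psi(J+1)-\psi(J)\big),$$
where $\psi(n):=h(V_1+\dots+V_n|\mathbf Q)$. The increments of $\psi$ decrease by data processing. The right side is thus at most $\psi(J+1)-\psi(1)$. This is at most $\gamma(S)$, since $S$ contains $J+1$ terms with coefficient one.

Finally,
$$\begin{aligned}h(V_1+p(\xi)V)&\le h(V_1+p(\xi)V|Q,\mathbf Q)+2I(V;Q)\\&\le h(S+p(\xi)V|Q,\mathbf Q)+2I(V;Q)\\&\le h(S|\mathbf Q)+\gamma(S)+2I(V;Q)\\&=h(V)+2\gamma(S)+I(V;Q).\end{aligned}$$
Hence $\hat c(p(\xi))=O(\ell D)$. ∎

## Appendix C; Proof of Proposition 4

For a random vector $U$, let $F_U$ be the covariance of $\mathbb E[Z|U+Z]$, and put $A_U:=I-F_U$. The matrix $F_U$ is the Fisher information matrix of $U+Z$. Conditional Jensen gives $F_{U+W}\preceq F_U$ for independent $W$. Taking $W$ Gaussian and rescaling gives
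$$F_{e^{-y}U}\preceq e^{2y}F_U,\qquad y\ge0.\tag{18}$$
The I-MMSE formula [22] states that
$$\phi(U)=\frac1N\int_0^\infty\operatorname{tr}A_{e^{-v}U}\,dv.\tag{19}$$

**Lemma 1.** If $U_1,U_2$ are independent copies of $U$ and $\widetilde U:=\frac{\sqrt3}2(U_1+U_2)$, then
$$\operatorname{tr}A_{\widetilde U}\ge\operatorname{tr}A_U+\tfrac16\operatorname{tr}(A_U-A_U^2).$$

*Proof.* Let $Z_1,Z_2$ be jointly Gaussian standard vectors with cross-covariance $\frac12I$. The vector $Z_0:=\frac23(Z_1+Z_2)$ has covariance $\frac43I$, and $Z_0-Z_l$ is independent of $Z_l$ for $l=1,2$.

Put $Y:=U_1+U_2+Z_0$ and $\hat Z_l:=\mathbb E[Z_l|U_l+Z_l]$. Since $Y-(U_l+Z_l)$ is independent of $(U_l,Z_l)$, we have $\mathbb E[Z_l|Y]=\mathbb E[\hat Z_l|Y]$. Writing $F:=F_U$, we get
$$\operatorname{tr}F_{\widetilde U}=\tfrac34\,\mathbb E\big\|\mathbb E[Z_0|Y]\big\|^2\le\tfrac13\,\mathbb E\|\hat Z_1+\hat Z_2\|^2=\tfrac23\big(\operatorname{tr}F+\mathbb E\,\hat Z_1^{\mathsf T}\hat Z_2\big).$$

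Let $\zeta(Z_1):=\mathbb E[\hat Z_1|Z_1]$. Independence of $U_1$ and $U_2$ gives $\mathbb E\,\hat Z_1^{\mathsf T}\hat Z_2=\mathbb E\,\zeta(Z_1)^{\mathsf T}\zeta(Z_2)$. The function $\zeta$ has mean zero and squared norm at most $\operatorname{tr}F$. Its Hermite component of degree one is $z\mapsto Fz$, because $\mathbb E[\hat Z_1Z_1^{\mathsf T}]=F$. A component of degree $n$ contributes $2^{-n}$ times its squared norm to the correlation. Hence
$$\mathbb E\,\hat Z_1^{\mathsf T}\hat Z_2\le\tfrac12\operatorname{tr}F^2+\tfrac14\operatorname{tr}(F-F^2).$$
Thus $\operatorname{tr}F_{\widetilde U}\le\operatorname{tr}F-\frac16\operatorname{tr}(F-F^2)$, which is the claim. ∎

Fix a profile $\sigma$ and put $U:=T_\sigma X$. Since $T_\sigma$ is a contraction, data processing gives $c_U(s)\le c_X(s)$. Apply Lemma 1 to $e^{-v}U$ and integrate using (19). As $\phi(\widetilde U)-\phi(U)\le c_U(1)$, we obtain
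$$M_X(0)\le6c_X(1).\tag{20}$$

Subadditivity follows from $(1-a)c\le(1-a)b+(1-b)c$ for $a,b,c\in[0,1]$.

Now write $a:=A_f(\sigma+v)$ and $b:=A_f(\sigma+v+y)$. By (18),
$$(1-a)b=a(1-b)+(b-a)\le e^{2y}a(1-a)+(b-a).$$
The integral of $b-a$ over $v\geq0$ is nonpositive. Hence $M_X(y)\le6e^2c_X(1)\le45c_X(1)$ for $y\le1$. Subadditivity gives the first stated bound.

Finally, let $|s|=e^{-y}$, and let $U'$ be an independent copy of $U$. The matrix $A_{e^{-v}(U+sU')}$ dominates both $A_{e^{-v}U}$ and $A_{e^{-v}sU}=A_{e^{-v-y}U}$. All these matrices are circulant, so its eigenvalue at $f$ is at least $\max(a,b)$. By (19),
$$\int_0^\infty\langle(b-a)^+\rangle\,dv\le c_U(s).$$
The inequality $(1-a)b\le a(1-a)+(b-a)^+$ and (20) give the second bound. ∎

## Appendix D; Proof of Proposition 5

Put $\Phi(\sigma):=\phi(T_\sigma X)=\iota(X|G_\sigma)$. By the vector I-MMSE formula [23], its derivative in an even direction $\omega$ is $-\langle\omega A(\sigma)\rangle$. In particular, $\Phi$ is nonincreasing. The power constraint gives $\Phi(L)\le\frac12\log2$.

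Let $\eta:=\epsilon L$. Choose a profile $\sigma_*$ minimizing
$$\frac1\eta\int_0^\eta\Phi(\sigma+v)\,dv+(1-\epsilon)\langle\sigma\rangle.$$
A minimizer exists by continuity and coercivity. Comparison with the zero profile gives $(1-\epsilon)\langle\sigma_*\rangle\le\phi(X)$.

Increasing $\sigma_*$ at the frequencies $\pm f$ cannot reduce the objective. Therefore
$$\int_0^\eta\big(1-A_f(\sigma_*+v)\big)\,dv\ge\epsilon\eta\qquad\text{for every }f.$$
Multiply by $\int_\eta^LA_f(\sigma_*+v')\,dv'$ and average over $f$. Substituting $y=v'-v\in[0,L]$ gives
$$\epsilon\eta\,\big(\Phi(\sigma_*+\eta)-\Phi(\sigma_*+L)\big)\le\int_0^LM_X(y)\,dy\le LM_X^*.$$
Hence $\Phi(\sigma_*+\eta)\le M_X^*/\epsilon^2+\frac12\log2$.

Take $\sigma:=\min(\sigma_*+\eta,L)$. Two observations of $X$ with independent noises of profiles $\sigma_*+\eta$ and $L$ together simulate one of profile $\sigma$: use the better observation at each frequency. Thus $\Phi(\sigma)\le\Phi(\sigma_*+\eta)+\Phi(L)$. Both assertions follow. ∎

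## Appendix E; Proof of Proposition 7

Choose $k,q$ with $kq\log2=\lambda<\min_iR_i$. Fix a small $\delta>0$, put $n:=\lfloor(1-\delta)m/q\rfloor$, and let $m\to\infty$. Draw the codewords of user $j$ as independent length-$n$ segments of $X_j$.

The spacing of epochs is negative binomial. With probability tending to one it lies in $[n,(1+\delta)m/q]$, and the same holds for the spacing that covers a given slot. Hence a tagged codeword is sent in full with high probability. During it, each other user sends parts of at most two distinct codewords and is idle for $O(\delta n)$ slots.

Divide the tagged codeword into blocks of a large fixed length $b$. Separate them by guards of length $b_0$, the range of dependence. Call a block *clean* if every other user sends part of a single codeword throughout it. The receiver identifies the clean blocks from the epochs. There are at least $(1-O(\delta))n/(b+b_0)-O(1)$ of them.

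Averaged over the codebooks, the clean blocks are independent uses of one channel, with mutual information $bR_i+o(b)$ per use. Competing codewords are independent of the outputs and have the same input law. The usual random coding argument gives vanishing error when $\delta$ is small and $b$ is large.

By Markov's inequality, all power constraints hold with probability at least $1/2$ over the codebooks. Some choice therefore satisfies them and has vanishing error. ∎

## Appendix F; Proof of Proposition 8

It suffices for property 3 to find $c>0$, independent of $J$ and $P$, such that
$$\mathbb P(|B-B'|\le x)=O(x^c)\tag{21}$$
whenever $x$ is at least the minimum distance of the constellation. Indeed, $J:=\lceil2/c\rceil$ then gives $\mathbb P(0<\Lambda\le x)=O(x^2)$ for all $x\le1$.

**Algebraic classes.** Let $\omega_1,\dots,\omega_d$ be an integral basis of the number field generated by the cycle ratios. This field is $\mathbb Q$ if $r_a=0$. Put
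$$\beta:=\Big\lfloor\frac L{2Jd\log2}\Big\rfloor,\qquad B:=2^{-\beta}\sum_{l=1}^db_l\omega_l,$$
with independent $b_l$ uniform on $\{0,\dots,2^\beta-1\}$. Then $H=d\beta\log2$, and property 1 holds.

Each $\xi_{ij}\omega_l$ is a fixed rational combination of the basis. The sums in property 2 therefore take $O(2^{d\beta})$ values.

A nonzero value of $2^\beta(B-B')$ is an algebraic integer with conjugates of size $O(2^\beta)$. Its norm has modulus at least one, so the minimum distance is $\Omega(2^{-d\beta})$. This gives (21) with $c=1$.

**Generic classes.** Write $r$ for $r_a\ge1$, and put
$$n:=\Big\lfloor\Big(\frac L{2J\log2}\Big)^{1/(r+1)}\Big\rfloor,\qquad\beta:=\Big\lfloor\frac L{2Jn^r\log2}\Big\rfloor,\qquad B:=\sum_{\alpha\in\{0,\dots,n-1\}^r}b_\alpha\xi^\alpha,$$
again with independent uniform $\beta$-bit coefficients. For large $P$, we have $n\le\beta\le2n$. Moreover, $H=n^r\beta\log2$, $JH=L/2+O(n^r)$ and $|B|\le e^{O(n)}$. This proves property 1, since $n^r=O(g)$.

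The sums in property 2 are polynomials of degree at most $n$ in each variable, with integer coefficients in $[0,K2^\beta)$. The logarithm of their number is at most $(n+1)^r(\beta\log2+\log K)=H+O(n^r)$.

For $1\le\ell\le n$, condition on all binary digits except the $\ell$ lowest digits of the $b_\alpha$ with $\alpha\in\{0,\dots,\ell-1\}^r$. By (4), $B$ is then uniform on $2^{\ell^{r+1}}$ points separated by at least $\exp(-c_0\ell^{r+1})$. Hence
$$\mathbb P(|B-B'|\le x)\le2\cdot2^{-\ell^{r+1}}\qquad\text{if }x<\exp(-c_0\ell^{r+1}).$$
Let $x<e^{-c_0}$ be at least the minimum distance, and take the largest such $\ell\le n$. Then $x\ge\exp(-c_0(2\ell)^{r+1})$. This follows from maximality if $\ell<n$, and from (4) and $\beta\le2n$ if $\ell=n$. Thus (21) holds with $c=(\log2)/(2^{r+1}c_0)$. ∎
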